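# How Many Texts Does Randomized Deletion Certify?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness certificates for text classifiers are compared by their cardinality, the number of inputs they cover. For randomized deletion smoothing, previous work counts an edit distance ball of radius $r$. In this paper, we count *every* text that the same confidence bounds certify. We first show that a prediction certified against $r$ edits is also certified against $K\ge r^2$ swaps of adjacent tokens. We then prove a converse: for a text of $n$ tokens with few nearby repeats, the largest possible certificate has log-cardinality asymptotic to $\ln\binom{n+K}{K}$. For random text with heavy-tailed word frequencies, we give a formula for the log-cardinality in terms of those frequencies. Under Zipf's law with a large vocabulary, it has order $n\log r$ for lengths between $r^{1+\varepsilon}$ and $r^{3-\varepsilon}$, whereas the edit ball gives $O(r\log r)$. Random masking, by contrast, certifies nothing outside a Hamming ball.

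## 1 Introduction

Text classifiers can be misled by small changes to their input. Randomized smoothing counters this by classifying many noisy copies of the input and taking a vote. A large enough margin guarantees the same prediction on a set of other inputs (Cohen et al., 2019).

RanMASK (Zeng et al., 2023) masks tokens and certifies a Hamming ball. CERT-ED (Huang et al., 2024), building on Huang et al. (2023), deletes tokens and certifies an edit distance ball. To compare the two, Huang et al. (2024) introduced *certified cardinality* and found an advantage for deletion of up to $10^{10}$. AdaptDel (Huang et al., 2025) gains up to a further $10^{30}$ by adapting the deletion rate to the input length.

Each of these counts is the size of a ball whose shape was chosen in advance, although cardinality makes sense for a set of any shape. We therefore ask how many texts randomized deletion certifies altogether. We make three contributions:

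- We derive two certificates that need no retraining or extra queries. One covers quadratically many adjacent swaps, with an optimal radius. The other exploits frequent tokens (Section 3).
- We determine the largest possible log-cardinality, including its leading constant, for texts with few nearby repeats. Swaps account for almost all of it (Section 4.2).
- We give matching upper and lower bounds for texts drawn from a heavy-tailed word distribution (Section 4.3).

## 2 The maximal certified region

Texts are finite sequences over a vocabulary $\Omega$ of size $V$. An *edit* inserts, deletes or substitutes one token. A *swap* exchanges two adjacent tokens.

The mechanism deletes each token independently with probability $p$ and keeps it with probability $q=1-p$. We call its output a *trace* and write $P_x$ for the law of the trace of $x$. A base classifier $f_{\rm b}$, which may be randomized, gives class $c$ the score $p_c(x)=\Pr_{z\sim P_x}[f_{\rm b}(z)=c]$.

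As in CERT-ED, all we know about the base classifier is that
$$p_y(x)\ge\mu_y,\qquad p_c(x)\le\mu_{y'}\quad\text{for all }c\ne y. \tag{1}$$
We assume that $0<\mu_{y'}<\mu_y$, and that some probability vector $v$ has $v_y=\mu_y$ and $v_{y'}=\mu_{y'}$ as its two largest entries.

The *maximal certified region* $\mathcal R(x)$ consists of the texts at which $y$ has strictly the highest score for every base classifier satisfying (1). Every certificate for this conclusion that rests on (1) is a subset of $\mathcal R(x)$. If (1) holds with confidence $1-\alpha$, the whole region is valid with that confidence. Our goal is to determine $|\mathcal R(x)|$.

Put $\gamma=(\mu_y-\mu_{y'})/2$ and $\theta=1-\gamma$, and define
$$r=\max\{j\in\mathbb N: p^j>\theta\},\qquad K=\max\{k\in\mathbb N:(1-q^2)^k>\theta\}.$$
Apart from ties, $r$ is the CERT-ED radius. Since $\theta>1/2$, we have $rq<1$, so $(1-q^2)^r\ge1-rq^2\ge p$. Hence $K\ge r^2$.

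## 3 Certificates beyond edit distance

We present two certificates that hold for all texts and deletion rates. Their proofs are in Appendix A.

### 3.1 Reordering

An edit can affect the trace whenever one token survives. A swap can affect it only when two do.

**Theorem 1 (Edit and swap certificate).** *Suppose $\bar x$ can be turned into $x$ by $j$ edits and $k$ swaps, in any order. If*
$$p^j(1-q^2)^k>\theta,$$
*then $\bar x\in\mathcal R(x)$. In particular, every text within $K$ swaps of $x$ is certified. If $x$ has at least $2K+2$ tokens, all distinct, then some text within $K+1$ swaps is not.*

Text-CRS (Zhang et al., 2024) measures a reordering by the total displacement of its tokens. The number of swaps needed is at most this displacement (Diaconis and Graham, 1977), so radius $K$ is certified in that threat model too.

### 3.2 Frequent tokens

Even when both swapped tokens survive, the trace may be explained by other copies of them nearby. Let $x$ and $\bar x$ have the same length. For an interval $I$ of positions, let $s_a(I)$ and $\bar s_a(I)$ count token $a$ within $I$ in the two texts. Let $\partial I\in\{0,1,2\}$ be the number of positions adjacent to $I$. Define
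$$\Gamma(I)=\sum_{a\in\Omega}\Big(\sqrt{s_a(I)}-\sqrt{\bar s_a(I)}\Big)^2,\qquad \Delta(x,\bar x)=\sum_I q^{1+\partial I}\,p^{|I|-1}\,\Gamma(I).$$

**Theorem 2 (Histogram certificate).** *If $2\Delta(x,\bar x)<\gamma^2$, then $\bar x\in\mathcal R(x)$.*

Theorem 2 and the case $j=0$ of Theorem 1 compare texts of equal length. They therefore also apply to the length-dependent deletion rates of AdaptDel.

## 4 Certified cardinality

**Setup.** We fix the score bounds and $\varepsilon>0$, and let $q\to0$. Thus $r=\Theta(1/q)$ and $K=\Theta(1/q^2)$. The text length $n$ and the vocabulary size satisfy
$$q^{-1-\varepsilon}\le n\le q^{-1/\varepsilon},\qquad V\le q^{-1/\varepsilon}.$$
We write $\ell=\lceil\ln(1/q)\rceil$. Implied constants depend only on the fixed parameters. Proofs are in Appendix B.

### 4.1 Baselines

The edit ball of radius $r$ has log-cardinality $O(r\ell)$. For masking, no better analysis can improve on this order.

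**Proposition 3 (Masking).** *If the mechanism masks a uniformly random set of $pn$ positions, its maximal certified region lies in the Hamming ball of radius $r$. It therefore contains at most $(nV)^r$ texts.*

### 4.2 Texts with few repeats

A *singleton* is a token that occurs exactly once in $x$. Let $L=\lceil\ell^2/q\rceil$. A position is a *close repeat* if its token has occurred earlier with fewer than $13L$ singletons in between. Let $d(x)$ be the number of close repeats.

**Theorem 4 (Completeness of swaps).** *For every text $x$ of length $n$, each member of $\mathcal R(x)$ can be reached from $x$ by $O(d(x)+r\ell^2)$ edits and at most $(1+O(\ell^{-2}))K$ swaps. Moreover,*
$$\ln|\mathcal R(x)|=\ln\binom{n+K}{K}+O\!\left(\frac{\min(n,K)}{\ell}+d(x)\,\ell\right).$$
*The term $d(x)\ell$ can be dropped for every text with distinct tokens. When $n\le V$, it can be dropped for a $1-o(1)$ fraction of all texts.*

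Table 1 compares this with the baselines. For such texts, the vocabulary size does not affect the leading term.

| Region | Log-cardinality |
|---|---|
| Masking, maximal region | $O(r\ell)$ |
| Deletion, edit ball | $O(r\ell)$ |
| Deletion, maximal region, $n=o(K)$ | $n\ln(eK/n)+o(n)$ |
| Deletion, maximal region, $K=o(n)$ | $K\ln(en/K)+o(K)$ |

*Table 1: Certified cardinality for texts with few repeats. Here $K=\Theta(r^2)$.*

### 4.3 Texts with heavy-tailed word frequencies

Natural language repeats its common words too often for Theorem 4 to be sharp. We model this by drawing tokens independently from a distribution $\nu$, which may depend on $q$. For a frequency $t$, define
$$W(t)=\max\left\{1,\ \min\left\{\frac1t,\ \frac{\max(1,t/q)}{nq^2}\right\}\right\}.$$

**Theorem 5 (Cardinality from word frequencies).** *Suppose the tokens with $\nu_a\le1/n$ have total probability at least $\varepsilon$. Then, with probability $1-o(1)$ over $x\sim\nu^{\otimes n}$,*
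$$\ln|\mathcal R(x)|=n\sum_{a}\nu_a\ln W(\nu_a)+o(n\ell).$$

Each token thus contributes about $W(\nu_a)$ choices. Rare tokens can be shuffled over a distance of about $K/n$. A token of frequency $t>q$ can travel $t/q$ times further, but moving it past its next copy, about $1/t$ positions away, creates few new texts.

The sum is the leading term whenever $n\le q^{-2+\varepsilon}$. Frequent words extend this range. Take Zipf's law $\nu_a\propto1/a$, with $n=q^{-b}$ and $V=q^{-\beta}$, where $2\le b<3$ and $\beta>b$. The exponent $\tau=\log_q\nu_a$ of a random token is asymptotically uniform on $[0,\beta]$. Integrating the positive part of $\min(\tau,3-b-\tau)$ gives
$$\ln|\mathcal R(x)|=(1+o(1))\,\frac{(3-b)^2}{4\beta}\,n\ell .$$

### 4.4 A numerical example

On SatNews, whose texts average 385 words, Huang et al. (2024) report a median radius of 8 and a median cardinality of $10^{54.76}$ at $p=0.95$. Radius 8 implies $\theta\le0.95^8<0.9975^{163}$, so Theorem 1 certifies 163 swaps.

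Consider a text of 385 words with this radius. If no two adjacent words are equal, choosing 106 disjoint swaps already gives $\binom{279}{106}>10^{79}$ certified texts.

Suppose instead that each of its 77 successive five-word blocks has distinct words. A block has $1,4,9,15,20,22,20$ orderings with $0,\dots,6$ inversions. Assigning these inversion counts to $11,19,19,14,8,4,2$ blocks uses 163 swaps and gives
$$\binom{77}{11,19,19,14,8,4,2}\,4^{19}\,9^{19}\,15^{14}\,20^{8}\,22^{4}\,20^{2}>10^{118}$$
certified texts.

## 5 Related work

### 5.1 Certificates

Optimizing over all base classifiers with given scores is the standard notion of tightness (Cohen et al., 2019; Lee et al., 2019). The work closest to ours is that of Huang et al. (2023, 2024, 2025), whose certificates use one longest common subsequence. Theorem 1 extends their argument to matchings that may cross. Text-CRS certifies reorderings by adding permutation noise, and Abad Rocamora et al. (2025) certify edit distance through Lipschitz bounds. We know of no earlier determination of the size of the maximal region for deletion.

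### 5.2 Traces and random subsets

Trace reconstruction concerns how close the trace laws of two strings can be. Recent results include a quasipolynomial upper bound on its sample complexity (Burudgunte et al., 2026) and a superpolynomial lower bound (OpenAI, 2026). We instead count the strings whose trace laws are close to a given one.

Aligning a trace by recognizable anchors is an idea from that literature (Holenstein et al., 2008). The need to sample both ends of an inversion is familiar from monotonicity testing (Fischer et al., 2002). Lemma 8 combines an exploration in the style of Kleitman and Winston (1982) with the inequality of Janson (1990).

## 6 Conclusion

We determined the size of the largest region that randomized deletion certifies, for texts with few repeats and for texts with heavy-tailed word frequencies. The edit ball misses the reorderings that account for its size. Masking has no comparable reserve, so deletion's advantage in cardinality is much larger than comparisons of balls suggest.

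## 7 Ethical considerations

A certified perturbation need not preserve meaning. Our results imply that a confident deletion-smoothed classifier ignores many changes of word order, including ones that ought to change the label. A large cardinality should not be read as evidence of safety.

## 8 Limitations

Theorems 4 and 5 are asymptotic, and their error terms may be large at practical deletion rates. Theorem 5 assumes independent tokens and gives only $o(n\ell)$ when $n\ge q^{-3}$. Our upper bounds concern certificates based on (1), so more information about the classifier could give larger ones. Section 4.4 is a calculation from published statistics, and we ran no experiments.

## A Proofs for Section 3

For distributions $P$ and $Q$, define
$$\mathrm{ov}=\sum_z\min(P(z),Q(z))=1-\mathrm{TV},\qquad \mathrm{BC}=\sum_z\sqrt{P(z)Q(z)}=1-H^2 .$$
We use the following standard facts. We have $\mathrm{ov}\le\mathrm{BC}$, and neither decreases when a common map is applied to both samples. The coefficient $\mathrm{BC}$ is multiplicative over products. The Hellinger distance $H$ is a metric with $\mathrm{TV}\le\sqrt2H$, and $H^2$ is jointly convex and subadditive over products. For two texts, these quantities refer to their trace laws.

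The first lemma holds for any smoothing mechanism.

**Lemma 6.**

*(a) If $\mathrm{TV}(x,\bar x)<\gamma$, then $\bar x\in\mathcal R(x)$.*

*(b) If $\bar x\in\mathcal R(x)$, then $\mathrm{ov}(x,\bar x)>\mu_{y'}$.*

*(c) If each text has probability at least $\gamma$ of producing an output that is impossible under the other, then $\bar x\notin\mathcal R(x)$.*

*Proof.* (a) Each score changes by less than $\gamma$, and the margin at $x$ is at least $2\gamma$.

(b) Let $Z=\{z:P_x(z)>P_{\bar x}(z)\}$, so that $\mathrm{ov}=P_x(Z^c)+P_{\bar x}(Z)$. Predict $y$ on $Z$ and $y'$ elsewhere. If $\mathrm{ov}\le\mu_{y'}$, this classifier satisfies (1), because $1-\mu_{y'}\ge\mu_y$. It also has $p_y(\bar x)\le\mu_{y'}<1/2$.

(c) Let $Z$ and $\bar Z$ be the outputs possible only under $x$ and only under $\bar x$. On $Z$, predict $y$ with probability $\gamma/P_x(Z)$. On $\bar Z$, predict $y'$ with probability $\gamma/P_{\bar x}(\bar Z)$. In all remaining cases, draw a class from $(v-\gamma\mathbf e_y)/(1-\gamma)$. The score vector is $v$ at $x$. At $\bar x$ it is $v-\gamma\mathbf e_y+\gamma\mathbf e_{y'}$, where $y$ and $y'$ tie. ∎

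**Proof of Theorem 1.** Follow the tokens of $\bar x$ through the operations, and match those that are never deleted or substituted to their final positions. Each text has at most $j$ unmatched positions. At most $k$ pairs of matched tokens are *inverted*, meaning that their order differs between the texts.

Use the same deletion coin for both copies of a matched token. By Harris's (1960) inequality, decreasing events of independent coins are positively correlated. So with probability at least $(1-q^2)^k$, no inverted pair survives, and the matched tokens give the same trace in both texts. Let $Q$ be the sub-probability law of this trace on that event.

All unmatched tokens of a text are deleted with probability at least $p^j$. Hence $P_x\ge p^jQ$ and $P_{\bar x}\ge p^jQ$. Thus $\mathrm{ov}\ge p^j(1-q^2)^k>\theta$, and Lemma 6(a) applies.

For the last claim, make $K+1$ disjoint swaps. A trace containing a swapped pair is impossible under the other text. This happens with probability $1-(1-q^2)^{K+1}\ge\gamma$, so Lemma 6(c) applies. ∎

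**Proof of Theorem 2.** Let $i_1<\dots<i_N$ be the surviving positions, with $i_0=0$ and $i_{N+1}=n+1$. Let $I_k$ consist of the positions strictly between $i_{k-1}$ and $i_{k+1}$. Define a hybrid trace, with law $Q$, by reading position $i_k$ from $\bar x$ for odd $k$ and from $x$ for even $k$.

Condition on $N$ and the even-indexed survivors. The odd-indexed survivors are then independent, with $i_k$ uniform on $I_k$. The token read there has law $s(I_k)/|I_k|$ under $P_x$ and $\bar s(I_k)/|I_k|$ under $Q$. Convexity and subadditivity give
$$H^2(P_x,Q)\le\mathbb E\sum_{k\text{ odd}}\frac{\Gamma(I_k)}{2|I_k|}.$$
The same argument bounds $H^2(Q,P_{\bar x})$ by the sum over even $k$. By the triangle inequality,
$$H^2(P_x,P_{\bar x})\le\mathbb E\sum_{k=1}^N\frac{\Gamma(I_k)}{|I_k|}.$$
An interval $I$ is one of the $I_k$ exactly when its adjacent positions survive and it contains exactly one survivor. This has probability $|I|\,q^{1+\partial I}p^{|I|-1}$, so the right side equals $\Delta(x,\bar x)$. Therefore $\mathrm{TV}\le\sqrt{2\Delta}<\gamma$. ∎

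## B Proofs for Section 4

**Proof of Proposition 3.** Texts of different lengths have no masked output in common. Suppose two texts of equal length differ in $h>r$ positions. All these positions are masked with probability at most $p^h\le\theta$. Otherwise the output is impossible under the other text. In both cases Lemma 6(c) applies. ∎

From now on, $q$ is sufficiently small.

### B.1 Preliminaries

We first show that overlapping texts have similar token counts.

**Lemma 7.** *We have*
$$\mathrm{BC}\big(\mathrm{Bin}(s,q),\mathrm{Bin}(\bar s,q)\big)\le\exp\!\big(-\tfrac q2(\sqrt s-\sqrt{\bar s})^2\big). \tag{2}$$
*Consequently, if disjoint sets of tokens occupy $s_j$ positions of $x$ and $\bar s_j$ positions of $\bar x$, then*
$$\sum_j\big(\sqrt{s_j}-\sqrt{\bar s_j}\big)^2\le\frac2q\ln\frac1{\mathrm{ov}(x,\bar x)}.$$

*Proof.* For $t>0$, Cauchy–Schwarz gives
$$\mathrm{BC}^2\le(p+qt)^s(p+q/t)^{\bar s}\le\exp\big(qs(t-1)+q\bar s(1/t-1)\big).$$
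Taking the infimum over $t$ proves (2). The numbers of survivors from disjoint token sets are independent binomials that can be read from the trace, which gives the second claim. ∎

In particular, if $\bar x\in\mathcal R(x)$, all but $O(1/q)$ singletons of $x$ occur exactly once in $\bar x$.

The next lemma is a converse to our use of Harris's inequality. A *$q$-random* set contains each element independently with probability $q$.

**Lemma 8.** *Suppose a $q$-random vertex set of a graph contains no edge with probability at least $\omega>0$. Let $D$ be an integer with $1\le D\le1/q$. We can remove at most $4/(\omega q^2D)$ vertices so that the remaining graph has maximum degree below $D$ and at most $(1+2qD)q^{-2}\ln(1/\omega)$ edges.*

*Proof.* Explore the random set $S$ as follows. While some remaining vertex has at least $D$ remaining neighbors, reveal whether it is in $S$ and remove it. If it is in $S$, also reveal and remove $D$ of those neighbors, and abort if any is in $S$.

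Given the past, a step aborts with probability $q(1-p^D)\ge q^2D/2$, so the expected number of steps is at most $2/(q^2D)$. A step removes $1+qD\le2$ vertices in expectation. The expected total removed is thus at most $4/(q^2D)$. With probability at least $\omega$ there is no abort, so some run without an abort removes at most $4/(\omega q^2D)$ vertices.

That run leaves a graph with degrees below $D$ and, say, $m$ edges. Let $X$ count its edges inside a fresh $q$-random set. Janson's inequality states that $\Pr[X=0]\le\exp(-(\mathbb EX)^2/\Lambda)$. Here $\Lambda$ sums the probability that both edges are present over ordered pairs of intersecting edges, including equal ones. Since $\mathbb EX=mq^2$ and $\Lambda\le mq^2+2Dmq^3$, we obtain $\omega\le\exp(-mq^2/(1+2qD))$. ∎

**Lemma 9.** *Under the hypothesis of Theorem 5, the following hold with probability $1-o(1)$.*

*(a) Every $\ell^2$ consecutive positions contain at least two singletons.*

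*(b) For every token $a$ and interval $I$,*
$$\ell^{-2}\le\frac{\max(1,s_a(I))}{\max(1,\nu_a|I|)}\le\ell^2 .$$

*Proof.* (a) Fix an interval of length $\ell^2$. Consider the total probability of the tokens with $\nu_a\le1/n$ that do not occur outside it. Its mean is at least $\varepsilon(1-1/n)^n\ge\varepsilon/3$, and changing one position changes it by at most $1/n$. By the bounded differences inequality, it is at least $\varepsilon/4$ except with probability $e^{-\Omega(n)}$.

Given this, the number of singletons in the interval has mean at least $\varepsilon\ell^2/12$, and changing one position changes it by at most 2. It is therefore at least 2 except with probability $e^{-\Omega(\ell^2)}$.

(b) For each $a$ and $I$, Chernoff bounds give failure probability $e^{-\Omega(\ell^2)}$.

Both claims follow by a union bound over $n^2V=e^{O(\ell)}$ cases. ∎

### B.2 Proof of Theorem 4

Fix $\bar x\in\mathcal R(x)$ and write $d=d(x)$. We match most positions of the two texts in a way that can be recognized from a trace, and then bound the inversions of this matching.

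**Anchors.** Discard the $O(1/q)$ singletons of $x$ that do not occur exactly once in $\bar x$. Restrict both texts to the remaining singletons. The overlap of the restrictions exceeds $\mu_{y'}$, and it equals the probability that no inverted pair survives.

Apply Lemma 8 to the graph of inverted pairs with $D=\lfloor1/q\rfloor$. This discards another $O(1/q)$ singletons. Call the rest *anchors*. Fewer than $L$ singletons have been discarded, and each anchor's rank among the anchors differs by less than $L$ between the texts.

**Clusters.** The *height* of a position in either text is the number of anchors before it in that text. Link two positions, in the same or different texts, if they hold the same token and their heights differ by at most $4L$. Call the connected components *clusters*. Form $x^*$ and $\bar x^*$ by replacing the token at each position by the name of its cluster.

Call a trace *anchored* if it contains one of every $L$ successive anchors of $x$, and likewise of $\bar x$. Under either text, this fails with probability at most $2np^L\le q$.

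For a token of an anchored trace, let $\hat h$ be the rank in $x$ of the last anchor before it in the trace, or 0 if there is none. In any embedding of the trace into either text, this token has height within $2L$ of $\hat h$. All positions holding this token at such heights lie in one cluster. Thus an anchored trace determines the corresponding starred trace, by a rule that is the same for both texts. It follows that
$$\mathrm{ov}(x^*,\bar x^*)\ge\mu_{y'}-2q. \tag{3}$$

**Most clusters are pairs.** Suppose a cluster has $s$ positions in $x$, of which $t$ are close repeats, and $\bar s$ positions in $\bar x$. Take two successive positions of the cluster in $x$. Unless the later one is a close repeat, their heights differ by more than $12L$. The cluster then contains at least three positions of $\bar x$ at heights strictly between them. Hence $\bar s\ge3(s-1-t)$.

Call the cluster *simple* if $s=\bar s=1$. Every other cluster satisfies
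$$s+\bar s\le60(\sqrt s-\sqrt{\bar s})^2+8t .$$
Indeed, the first term suffices if $\max(s,\bar s)\ge\frac32\min(s,\bar s)$. Otherwise $s\ge2$ and $3(s-1-t)<\frac32s$. This gives $t\ge1$ and $s\le3t$, so $s+\bar s\le8t$.

By (3) and Lemma 7, the clusters that are not simple cover $O(d+1/q)$ positions in total.

**Inversions.** Form the graph of inverted pairs of simple clusters, and let $\omega$ be the probability that no such pair survives. An anchored trace in which one survives is impossible under the other text, because it determines its starred trace. Lemma 6(c) gives $1-\omega-q<\gamma$, that is, $\omega>\theta-q$.

Apply Lemma 8 with $D=\lceil1/(q\ell^2)\rceil$. After removing $O(\ell^2/q)$ simple clusters, the number of inverted pairs is at most
$$(1+2qD)\,q^{-2}\ln\frac1{\theta-q}\le K',$$
for an integer $K'=(1+O(\ell^{-2}))K$ with $K'\ge K$. So $\bar x$ is obtained from $x$ by $O(d+\ell^2/q)$ deletions, then at most $K'$ swaps, then $O(d+\ell^2/q)$ insertions. This proves the first claim.

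**Upper bound.** The deletions and insertions can be chosen in $\exp(O(d\ell+\ell^3/q))$ ways. A permutation is determined by its inversion table, a vector of nonnegative integers whose sum is its number of inversions. The swaps therefore have at most
$$\binom{n+K'}{n}\le\binom{n+K}{n}\Big(1+\frac nK\Big)^{K'-K}$$
outcomes. Since $K\ln(1+n/K)=O(\ell\min(n,K))$, the last factor has logarithm $O(\min(n,K)/\ell)$. The same bound holds for $\ell^3/q$.

**Lower bound.** Cut $x$ into at most $2n/L$ blocks of length at most $L$. Draw $c$ uniformly from the $\binom{n+K}{n}$ vectors in $\mathbb N^n$ with sum at most $K$. Call $i$ *excessive* if $c_i$ exceeds the number of earlier positions in its block.

The expected number of excessive indices in a block is at most $\sum_{j\ge0}\Pr[c_1>j]=K/(n+1)$. So at least half the vectors have at most $4K/L$ excessive indices. Setting those entries to zero is at most $(1+nK)^{4K/L}$-to-one on these vectors. The result is the inversion table of a permutation that preserves the blocks and has at most $K$ inversions.

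By Theorem 1, each such permutation gives a certified text. Every repeat within a block is close, so each text arises from at most $n^d$ of them. Therefore
$$|\mathcal R(x)|\ge\tfrac12\binom{n+K}{n}(1+nK)^{-4K/L}\,n^{-d},$$
which suffices because $K/L=O(1/q)$.

**Almost all texts.** If $n\le V$, Lemma 9(a) applies to the uniform distribution. Every close repeat is then within distance $13L\ell^2$ of an equal token. The expected number of equal pairs within that distance is at most $13L\ell^2n/V=O(\ell^4/q)$. Hence $d\le\ell^5/q$ with probability $1-o(1)$, and $d\ell$ is absorbed by the other error term. ∎

### B.3 Proof of Theorem 5

Write $\bar x|_C$ for the restriction of $\bar x$ to tokens in $C$, and $\ln^+=\max(0,\ln)$. The key step is that this restriction is close to a blockwise shuffle of $x|_C$.

**Lemma 10.** *Let $A$ be a set of singletons of $x$ that meets every $\ell^2$ consecutive positions. Let $C\subseteq\Omega\setminus A$ occupy $n_C$ positions of $x$. Suppose no token of $C$ occurs more than $m$ times in an interval of length at most $\ell^5/q$, where $1\le m\le nq/\ell$. Then*
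$$\ln\big|\{\bar x|_C:\bar x\in\mathcal R(x)\}\big|\le n_C\ln^+\frac{m}{nq^2}+O(n\ln\ell).$$

*Proof.* Fix $\bar x\in\mathcal R(x)$. Discard the $O(1/q)$ members of $A$ that do not occur exactly once in $\bar x$, and call the rest anchors. For an anchor $u$, let $\delta(u)\in\mathbb Z^C$ be the histogram of $C$-tokens before $u$ in $\bar x$, minus the corresponding histogram in $x$. Define $\delta$ at the start and end of the text in the same way.

Given a set $S$ of anchors, adjoin these two endpoints and list its points in their order in $x$. Let $\mathrm{var}(S)$ be the sum of $\|\delta(u')-\delta(u)\|_1$ over successive points. It is increasing in $S$. We seek a dense set with small variation.

**A sparse set.** The set $S$ of surviving anchors can be read from the trace and has the same law under both texts. So $\mathrm{BC}(x,\bar x)$ is the average over $S$ of the conditional coefficients.

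The conditional coefficient is zero if $S$ is ordered differently in the two texts. Otherwise (2) bounds it by $e^{-q\Phi(S)/2}$. Here $\Phi(S)$ sums $(\sqrt s-\sqrt{\bar s})^2$ over the gaps of $S$ and the tokens of $C$, where $s$ and $\bar s$ count that token in that gap in the two texts. Since $\mathrm{BC}>\mu_{y'}$, with probability at least $\mu_{y'}/2$ the orders agree and $\Phi(S)\le(2/q)\ln(2/\mu_{y'})$.

Write $S=S_0\cup S_1$ with independent $q'$-random sets, where $q/2\le q'\le q$. An interval of length $\lfloor\ell^5/q\rfloor$ contains at least $\ell^3/(2q)$ anchors. So with probability $1-o(1)$, every gap of $S_0$ has length at most $\ell^5/q$ in $x$ and contains at most $2\ell^5$ points of $S_1$.

For nonnegative integers with $s\le m$ we have $|s-\bar s|\le(4m+2)(\sqrt s-\sqrt{\bar s})^2$. Thus, with probability at least $\mu_{y'}/3$, both gap conditions hold and $\mathrm{var}(S)\le M$, for a fixed $M=\Theta(m/q)$. Fix $S_0$ for which this event has conditional probability at least $\mu_{y'}/3$. Then $\mathrm{var}(S_0)\le M$.

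**A dense set.** Put $g(u)=\|\delta(u)-\delta(u_0)\|_1$, where $u_0$ is the last point of $S_0$ at or before $u$. On the event above, $\sum_{u\in S_1}g(u)\le T:=2\ell^5M$. By independence,
$$\frac{\mu_{y'}}{3e}\le\mathbb E\exp\Big(-\sum_{u\in S_1}\frac{g(u)}T\Big)\le\exp\Big(-\frac q4\sum_u\min\Big\{1,\frac{g(u)}T\Big\}\Big).$$
Hence only $O(1/q)$ anchors have $g(u)>T$, and we discard them too. The rest satisfy $\sum g(u)=O(T/q)$.

Let $w=\lceil\ell T/(qn)\rceil$. Let $U$ consist of every $w$-th remaining anchor, with the offset that minimizes $\sum_Ug$. The triangle inequality gives
$$\mathrm{var}(U)\le\mathrm{var}(S_0)+2\sum_{u\in U}g(u)=O(n/\ell).$$
A gap of $U$ containing $b$ discarded members of $A$ has length at most $(w+b)\ell^2$ in $x$. So the gaps longer than $2w\ell^2$ have total length $O(\ell^2/q)$.

**Encoding.** Specify $U$ and the increments of $\delta$ along it. There are $e^{O(n)}$ choices, since $U$ has at most $2^n$ values and each unit of variation has $e^{O(\ell)}$.

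For each point of $U$, this determines the length and histogram of the prefix of $\bar x|_C$ before it. Wherever the length increases between successive points, we know the location and histogram of a piece of $\bar x|_C$. These pieces cover $\bar x|_C$, because the lengths run from zero to its full length.

If a gap has $n_k$ tokens of $C$ in $x$ and an increment of norm $v_k$, its piece has at most $(n_k+v_k)!\le n_k!\,(2n)^{v_k}$ orderings. The logarithm of the total count is thus at most $n_C\ln(2w\ell^2)+O(n)$. Finally, $w\le1+O(\ell^6m/(nq^2))$. ∎

**Proof of Theorem 5.** Fix an integer $J\ge1$. Divide the vocabulary into bands
$$C_0=\{a:\nu_a\le q\},\qquad C_j=\{a:q^{j/J}<\nu_a\le q^{(j-1)/J}\}\quad(1\le j\le J).$$
Let $W_j$ be the infimum of $W$ over the frequency range of band $j$. On that range $\ln W$ varies by at most $\ell/J$, and on band 0 it equals $\ln^+(1/(nq^2))$.

With probability $1-o(1)$, the conclusions of Lemma 9 hold and band $j$ occupies $n_j=n\nu(C_j)+o(n)$ positions. We show that on this event
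$$\sum_jn_j\ln W_j-o(n\ell)\le\ln|\mathcal R(x)|\le\sum_jn_j\ln W_j+\frac{2n\ell}J+o(n\ell).$$
Since $J$ is arbitrary, this proves the theorem.

**Lower bound.** Let $w_j=\lfloor W_j/\ell^6\rfloor$, and leave alone the bands with $w_j=0$. For every other band, cut $x$ into blocks of length $w_j$, the last possibly shorter. Within each block, permute the tokens of $C_j$ arbitrarily among their own positions. For $a\in C_j$ we have
$$w_j\nu_a\le1,\qquad w_j\le\frac{\max(1,\nu_a/q)}{nq^2\ell^6}. \tag{4}$$
By Lemma 9(b), $a$ occurs at most $\ell^2$ times in each block.

Let $\bar x$ be any resulting text. An interval $I$ cuts at most two blocks of each band. So $|s_a-\bar s_a|\le2\ell^2$ for each token, and these differences sum to at most $4w_j$ over $C_j$. By Lemma 9(b),
$$(\sqrt{s_a}-\sqrt{\bar s_a})^2\le\frac{(s_a-\bar s_a)^2}{\max(1,s_a)}\le\frac{2\ell^4\,|s_a-\bar s_a|}{\max(1,\nu_a|I|)} .$$
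Combining this with (4) gives
$$\Gamma(I)\le\frac{8(J+1)}{nq^2\ell^2}\Big(1+\frac1{q|I|}\Big).$$
The whole text has $\Gamma=0$. The intervals of length $k<n$ have total weight at most $(nq^3+2q^2)p^{k-1}\le2nq^3p^{k-1}$ in $\Delta$. Since $\sum_kp^{k-1}=1/q$ and $\sum_kp^{k-1}/k=O(\ell)$, we obtain $\Delta(x,\bar x)=O(J/\ell)$. Theorem 2 therefore certifies $\bar x$.

A block holding $b$ tokens of its band has at least $b!/\ell^{2b}\ge(b/(e\ell^2))^b$ distinct arrangements. Band $j$ has at most $2n/w_j$ blocks, so by convexity it contributes at least $n_j\ln w_j-O(n\ln\ell)$ to the log-cardinality. The bands occupy disjoint positions, so their contributions add. Replacing $w_j$ by $W_j$ and including the omitted bands costs $O(n\ln\ell)$.

**Upper bound.** Let $A_1$ and $A_2$ be the singletons of odd and even rank. By Lemma 9, both lie in $C_0$ and both meet every $\ell^2$ consecutive positions. Partition the vocabulary into $A_1$, $C_0\setminus A_1$ and $C_1,\dots,C_J$.

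By Lemma 7, a certified text has length at most $2n$. It is determined by its restrictions to the parts and by which part occupies each position. The latter has $e^{O(n)}$ possibilities, so it remains to count the restrictions.

For $A_1$ and $C_0\setminus A_1$, apply Lemma 10 with $m=\ell^7$, taking $A=A_2$ and $A=A_1$ respectively. Together they contribute at most $n_0\ln W_0+o(n\ell)$.

For $j\ge1$, the restriction has length at most $n_j+o(n)$ by Lemma 7, and $|C_j|\le q^{-j/J}$. It therefore contributes at most
$$n_j\ln q^{-j/J}+o(n\ell).$$
With $m=\ell^7q^{(j-1)/J-1}$, it also contributes at most
$$n_j\ln^+\frac m{nq^2}+o(n\ell).$$
If $m\le nq/\ell$, this follows from Lemmas 9(b) and 10 with $A=A_1$. Otherwise $m/(nq^2)>1/(q\ell)$, and it follows from the first bound. The smaller of the two bounds is at most $n_j(\ln W_j+2\ell/J)+o(n\ell)$. Summing over the parts completes the proof. ∎
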